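\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\stit}{\mathsf{STIT}}
\newcommand{\ldm}{\mathsf{Ldm}_{n}^{m}}
\newcommand{\calc}{\mathsf{Ldm}_{n}^{m}\mathsf{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\as}{\mathbin{\triangleright}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Dag}{\mathsf{Dag}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\Real}{\mathit{Real}}
\newcommand{\good}{\mathit{good}}
\newcommand{\ioa}{(\mathsf{IOA})}
\newcommand{\apc}{(\mathsf{APC}^{i}_{n})}
\newcommand{\propag}{(\mathsf{Pr}_{i})}
\newcommand{\id}{(\mathsf{id})}
\newcommand{\wk}{(\mathsf{wk})}

\begin{document}

\title{Five Choices Replace Cut: The Propositional Strength of STIT Calculi under Fixed Side Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Five Choices Replace Cut}
\institute{}
\maketitle

\begin{abstract}
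We study the size of derivations in the cut-free labelled calculi of Lyon and van Berkel for $\stit$ logics with limited or unlimited choice. Strength is measured on refutations of propositional clause sets, where one fixed modal side assumption, which does not affect satisfiability, may be instantiated at each variable. With at least two agents and at least five choices, or no limit, cut-free tree derivations have exactly the strength of Frege systems. With at most four choices they are simulated by bounded-depth Frege systems with modular counting, and with two choices they provably fall short of Frege. If subderivations are shared through weakening, there are three cases. One agent or one choice gives at most bounded-depth Frege. Two agents with two choices give Frege, up to a quasi-polynomial. All other calculi give exactly Extended Frege.
\end{abstract}

\section{Introduction}\label{sec:intro}

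$\stit$ logic describes what agents bring about through their choices~\cite{BPX}. Its basic systems $\ldm$ have two parameters: the number $m$ of agents and a bound $n$ on the number of choices per agent, where $n=0$ imposes no bound~\cite{Xu}. Lyon and van Berkel~\cite{LB19} gave cut-free labelled calculi $\calc$ for these logics, decided the single-agent case by proof-search, and asked about the complexity and optimality of such search. They later obtained terminating multi-agent procedures~\cite{LB24}. Worst-case complexity results for the logics~\cite{BHT} do not say which formulae have short derivations. Yet this is what limits any procedure that has to output a derivation.

Cut-free calculi are expected to be weak in this respect, and on formulae without modalities the calculi $\calc$ are indeed weak. A reasoning task about agents, however, comes with assumptions about what the agents can do. We show that one fixed assumption of this kind, irrelevant to the task, can do the work of all cuts in a propositional proof. Whether it can depends on $m$ and $n$.

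To make this precise, we refute a clause set $F$ in variables $p_1,\dots,p_k$ by deriving
\[
\tau(p_1)\wedge\dots\wedge\tau(p_k)\rightarrow\neg F .
\]
Here the \emph{template} $\tau$ is a fixed $\stit$ formula such that $\tau(\top)\wedge\tau(\bot)$ has a finite model. It depends neither on $F$ nor on the proof to be simulated. We consider the tree derivations of~\cite{LB19}, and also \emph{shared} derivations, in which a derived sequent can be reused for any sequent containing it. Table~\ref{tab} shows the strength attained with the best template.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
 & trees & with sharing\\ \hline
$m=1$ or $n=1$ & at most $\Fr_d$\,$^{*}$ & at most $\Fr_d$\,$^{*}$\\
$m=2$, $n=2$ & at most $\Fr_d[2,3]$\,$^{*}$ & $\Fr$, up to a quasi-polynomial\\
$m\geq3$, $n=2$ & at most $\Fr_d[2,3]$\,$^{*}$ & exactly $\EF$\\
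$m\geq2$, $n\in\{3,4\}$ & at most $\Fr_d[2,3]$ & exactly $\EF$\\
$m\geq2$, $n\geq5$ or $n=0$ & exactly $\Fr$ & exactly $\EF$
\end{tabular}
\medskip
\caption{The strength of $\calc$ under templates. $\Fr$ is Frege, $\EF$ is Extended Frege, $\Fr_d$ is Frege of some bounded depth $d$, and $\Fr_d[2,3]$ adds counting modulo 2 and 3. In the starred cases we prove unconditionally that $\Fr$ is not simulated.}\label{tab}
\end{table}

We make three contributions. First, we simulate Frege systems by cut-free trees, using only the forestlike sequents of~\cite{LB19}, and Extended Frege systems by cut-free shared derivations. Second, we prove the upper bounds and separations of the table, for all templates. Last, we draw a consequence for optimality. In the cases of the last row, no decision procedure runs in time polynomial in the size of the shortest cut-free derivation, unless Blum integers can be factored by polynomial-size circuits. For trees with three or four choices we obtain only an upper bound, so the sharpness of the number five rests on the unproved assumption that no $\Fr_d[2,3]$ simulates $\Fr$.

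The closest earlier result is that of Pitassi and Urquhart~\cite{PU}, who showed that the Haj\'os calculus for graph colouring has the strength of Extended Frege. Simulations that may change the formula were studied in~\cite{PS}; templates are a very restricted change of this kind. Axioms that mimic cut are known in higher-order logic~\cite{BBK}, and in first-order logic it is folklore that an axiom such as $\forall x\forall y\exists z\,(Pz\leftrightarrow\neg(Px\wedge Py))$ supplies extension variables. A $\stit$ modality cannot look at two labels at once. We get around this by combining Barrington's theorem~\cite{Bar} with the view of proofs as interrogations due to Pudl\'ak and Buss~\cite{PB}. For modal Hilbert systems, proof size has been studied by Hrube\v{s}~\cite{Hru} and Je\v{r}\'abek~\cite{Jer}. Like the latter's treatment of tabular logics, our upper bounds start by evaluating formulae in a finite model.

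Sec.~\ref{sec:prelim} introduces the calculi and states the main theorem. Sec.~\ref{sec:sim} constructs short derivations, and Sec.~\ref{sec:limits} shows their limits. Sec.~\ref{sec:search} turns to proof-search. Three technical proofs are in App.~\ref{app}.

\section{Logical Preliminaries}\label{sec:prelim}

\subsection{The $\calc$ Calculi}

\begin{definition}[Language and Models~\cite{LB19}]
Let $m\geq1$ and $n\geq0$. Formulae are given by the grammar
\[
\phi::=p\mid\overline p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box\phi\mid\Diamond\phi\mid[i]\phi\mid\langle i\rangle\phi\qquad(1\leq i\leq m).
\]
The negation $\overline\phi$ is obtained by dualizing all symbols. An \emph{$\ldm$-model} is a tuple $M=(W,\R_1,\dots,\R_m,V)$, with $W\neq\emptyset$ and $V$ a valuation, such that:
\begin{description}
\item[(C1)] each $\R_i$ is an equivalence relation, whose classes are called \emph{$i$-cells};
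\item[(C2)] any selection of one cell per agent has non-empty intersection;
\item[(C3)] if $n>0$, then each agent has at most $n$ cells.
\end{description}
The operators $\Box,\Diamond$ quantify over $W$, and $[i],\langle i\rangle$ over the current $i$-cell.
\end{definition}

A \emph{sequent} $\Lambda$ is a finite set of \emph{items}, which are relational atoms $\R_ixy$ and labelled formulae $x:\phi$. We read a sequent as the description of a counter-model. Accordingly, we write
\[
x\as\phi\quad\text{for}\quad x:\overline\phi
\]
and say that $\phi$ is \emph{assumed} at $x$. An interpretation $I$ of the labels as worlds \emph{realizes} $\Lambda$ if it satisfies all relational atoms of $\Lambda$ and $M,I(x)\Vdash\phi$ for all $x\as\phi\in\Lambda$. We write $x\sim_iy$ if $x=y$ or an undirected path of $\R_i$-atoms in $\Lambda$ joins $x$ and $y$. A sequent is \emph{forestlike} if its relational atoms form a disjoint union of directed trees.

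Fig.~\ref{fig} displays the calculus $\calc$ of~\cite{LB19} in this notation, with the original rule names. No instance of $\id$ is realized. Whenever the conclusion of a rule is realized, so is one of its premises.

\begin{figure}[t]
\hrule\medskip
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Rule & Condition on the conclusion $\Lambda$ & Premises\\[2pt]
$\id$ & $x\as p,\ x\as\overline p\in\Lambda$ & none\\
$(\vee)$ & $x\as\phi\wedge\psi\in\Lambda$ & $\Lambda,x\as\phi,x\as\psi$\\
$(\wedge)$ & $x\as\phi\vee\psi\in\Lambda$ & $\Lambda,x\as\phi$ \ and \ $\Lambda,x\as\psi$\\
$(\Box)$ & $x\as\Diamond\phi\in\Lambda$ & $\Lambda,v\as\phi$\\
$(\Diamond)$ & $x\as\Box\phi\in\Lambda$ & $\Lambda,u\as\phi$\\
$([i])$ & $x\as\langle i\rangle\phi\in\Lambda$ & $\Lambda,\R_ixv,v\as\phi$\\
$\propag$ & $x\as[i]\phi\in\Lambda$ and $x\sim_iu$ & $\Lambda,u\as\phi$\\
$\ioa$ & none & $\Lambda,\R_1u_1v,\dots,\R_mu_mv$\\
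$\apc$ & none; present only if $n>0$ & $\Lambda,\R_iu_ju_l$ \ for $0\leq j<l\leq n$
\end{tabular}
\medskip\hrule
\caption{The calculus $\calc$. The eigenvariable $v$ must be fresh.}\label{fig}
\end{figure}

\begin{definition}[Tree and Shared Derivations]
A \emph{tree derivation} is a finite tree of inferences from Fig.~\ref{fig}. A \emph{shared derivation} is a finite sequence of sequents, each of which follows from earlier ones by such an inference, or contains an earlier one (the rule $\wk$). The \emph{size} of a derivation is its number of symbols.
\end{definition}

\subsection{Measuring Strength}

A \emph{CNF} $F$ is a non-empty set of non-empty clauses in variables $p_1,\dots,p_k$. A \emph{Frege system} $\Fr$ is a finite, sound and implicationally complete set of schematic rules~\cite{CR}; we use the connectives $\bot,\neg,\wedge,\vee$. A \emph{refutation} of $F$ derives $\bot$ from its clauses. \emph{Extended Frege} $\EF$ also admits extension axioms $q\leftrightarrow\psi$ with $q$ new. The system $\Fr_d$ allows connectives of unbounded arity but only lines of depth at most $d$. The system $\Fr_d[2,3]$ adds connectives that count true arguments modulo 2 and modulo 3, axiomatized by recursion on the number of arguments~\cite{BIKPRS}. One system \emph{simulates} another if every refutation of $F$ of size $S$ in the latter has a counterpart of size polynomial in $S+|F|$ in the former. We always take $S\geq|F|$.

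\begin{definition}[Template]\label{def:template}
A \emph{template} for $\ldm$ is a formula $\tau(p)$ with the following property: there is a finite $\ldm$-model $M$ with a world $w_0$ at which $\tau$ holds both when $V(p)$ is set to $W$ and when it is set to $\emptyset$. For a CNF $F$ whose variables do not occur in $\tau$, let
\[
\Lambda(F,\tau)=\{w\as C\mid C\in F\}\cup\{w\as\tau(p_j)\mid 1\leq j\leq k\}.
\]
A refutation of $F$ in $\Tree_n^m[\tau]$ is a tree derivation of $\Lambda(F,\tau)$ in $\calc$. A refutation in $\Dag_n^m[\tau]$ is a shared derivation of that sequent.
\end{definition}

These are sound and complete refutation systems. If $F$ is unsatisfiable, then splitting its clauses derives $\Lambda(F,\tau)$. For an assignment $\alpha$, let $M_\alpha$ be $M$ with each $p_j$ given the value $\alpha(p_j)$ at all worlds. If $\alpha$ satisfies $F$, then $w\mapsto w_0$ realizes $\Lambda(F,\tau)$ in $M_\alpha$.

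We write $F^\tau$ for the disjunction of the labelled formulae of $\Lambda(F,\tau)$. This is the implication displayed in Sec.~\ref{sec:intro}. By $(\vee)$, a derivation of $\Lambda(F,\tau)$ gives one of $w:F^\tau$ at polynomial cost.

We say that $\Tree_n^m$ \emph{has the strength of} a system $\mathsf P$ if $\mathsf P$ simulates $\Tree_n^m[\tau]$ for every template $\tau$, and $\Tree_n^m[\tau]$ simulates $\mathsf P$ for some template $\tau$. The same terminology applies to $\Dag_n^m$. Constants may depend on $m$, $n$ and $\tau$.

\begin{theorem}[Classification]\label{thm:main}
\begin{enumerate}
\item[(a)] If $m\geq2$, and $n\geq5$ or $n=0$, then $\Tree_n^m$ has the strength of $\Fr$.
\item[(b)] If $1\leq n\leq4$, then every $\Tree_n^m[\tau]$ is simulated by some $\Fr_d[2,3]$.
\item[(c)] There is a sequence of CNFs, indexed by $h$, with Frege refutations of size $h^{O(1)}$, which requires size $2^{\Omega(\sqrt h)}$ in every $\Tree_2^m[\tau]$.
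\item[(d)] If $m\geq2$, $n\neq1$ and $(m,n)\neq(2,2)$, then $\Dag_n^m$ has the strength of $\EF$.
\item[(e)] Some $\Dag_2^2[\tau]$ simulates $\Fr$. Conversely, a refutation of size $S$ in any $\Dag_2^2[\tau]$ yields a Frege refutation of size $S^{O(\log S)}$.
\item[(f)] If $m=1$ or $n=1$, then every $\Dag_n^m[\tau]$ is simulated by some $\Fr_d$.
\end{enumerate}
\end{theorem}

The theorem combines Thms.~\ref{thm:tree}--\ref{thm:dagupper} below. We will use the following known facts.

\begin{description}
\item[(F1)] A Frege refutation of size $S$ can be replaced by one of size $S^{O(1)}$ whose lines have depth $O(\log S)$ in binary connectives, with clauses bracketed in a balanced way (Reckhow; see~\cite[Sec.~4.4]{Kra}).
\item[(F2)] The pigeonhole CNF for $h+1$ pigeons and $h$ holes has Frege refutations of size $h^{O(1)}$~\cite{Bus}. In each $\Fr_d$ it requires size $2^{h^{\Omega(1)}}$~\cite{KPW,PBI}.
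\item[(F3)] \emph{Polynomial calculus} over $\mathbb F_2$ derives multilinear polynomials by addition and by multiplication with variables, modulo $p^2=p$. It refutes a CNF by deriving $1$ from the polynomials that express the falsity of its clauses. There are pigeonhole CNFs $G_h$ on expander graphs, of bounded clause width and size $h^{O(1)}$, whose refutations need degree $\Omega(h)$~\cite{AR,MN}. By (F2), they have polynomial-size Frege refutations.
\end{description}

\section{Simulating Cut in the Calculi $\calc$}\label{sec:sim}

We build derivations bottom-up, and \emph{closing} a sequent means deriving it. Each inference adds boundedly many items, built from subformulae of the end-sequent. It is therefore enough to count inferences.

\subsection{Game Templates and Interrogations}

Our templates describe a finite game in which agent $i$ has $n_i$ named choices.

\begin{definition}[Game Template]
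Let $\mathbf n=(n_1,\dots,n_m)$, $D_i=\{0,\dots,n_i-1\}$ and $D=D_1\times\dots\times D_m$. Take variables $a_{i,s}$ for $s\in D_i$, and write $p^1=p$ and $p^0=\overline p$. For non-empty $\rho\subseteq\{0,1\}\times D$, put
\[
A_{i,s}=a_{i,s}\wedge\bigwedge_{t\neq s}\overline{a_{i,t}},
\qquad
E_\rho(p)=\bigvee_{(e,s_1,\dots,s_m)\in\rho}\Big(p^e\wedge\bigwedge_iA_{i,s_i}\Big).
\]
Call $\rho$ \emph{$i$-total} if every pair $(e,s_i)\in\{0,1\}\times D_i$ extends to a tuple in $\rho$. The formula $\tau_{\mathbf n}(p)$ is the conjunction of all formulae of the following forms:
\begin{description}
\item[(T1)] $\Box p\vee\Box\overline p$;
\item[(T2)] $\Box\bigvee_{s\in D_i}[i]A_{i,s}$;
\item[(T3)] $\Diamond[i]A_{i,s}$;
\item[(T4)] $\Box\langle i\rangle E_\rho(p)$, where $\rho$ is $i$-total;
\item[(T5)] $\Box(E_\rho(p)\vee E_{\rho^c}(p))$, where $\rho$ and its complement $\rho^c$ are non-empty.
\end{description}
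\end{definition}

Consider the model on $D$ in which $\R_i$ is agreement in coordinate $i$ and $a_{i,s}$ says that this coordinate is $s$. All of (T1)--(T5) hold there when $p$ is constant. Hence $\tau_{\mathbf n}$ is a template for $\ldm$ whenever $n=0$ or all $n_i\leq n$.

Starting from $\Lambda(F,\tau_{\mathbf n})$, we first use $(\vee)$ to assume all conjuncts of each $\tau_{\mathbf n}(p_j)$ at $w$. Every sequent in this section contains the result. We say that $p_j$ \emph{has value} $e$ in $\Lambda$ if $w\as\Box p_j^e\in\Lambda$. A label $x$ \emph{has $i$-value} $s$ if $x\as[i]A_{i,s}\in\Lambda$. By (T1) and (T2) we can \emph{ask} for a value: boundedly many inferences produce one premise for each possible value. By (T3) we can create a fresh label with a prescribed $i$-value.

\begin{lemma}[Local Closure]\label{lem:local}
A sequent is closed by a tree of $O(1)$ inferences in each of these cases:
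\begin{enumerate}
\item[(i)] some label has two different $i$-values;
\item[(ii)] the sequent contains $v\as E_\rho(p_j)$, the variable $p_j$ has value $e$, for some agents $i$ a label $x_i\sim_iv$ has $i$-value $s_i$, and no tuple of $\rho$ agrees with all these values.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\neq t$, the conjunctions $A_{i,s}$ and $A_{i,t}$ contain complementary literals. So (i) follows by $\propag$, $(\vee)$ and $\id$. For (ii), use $(\Diamond)$ and $\propag$ to assume $p_j^e$ and the $A_{i,s_i}$ at $v$, and split $E_\rho(p_j)$. Each disjunct clashes with one of these assumptions. \qed
\end{proof}

Let $\Pi$ be an $\EF$-refutation of $F$, possibly without extension axioms. We may assume that its lines are distinct and that each of its variables is a $p_j$ or an extension variable. Its \emph{gates} are the subformulae of its lines. The \emph{arguments} of a compound gate are its immediate subformulae. An extension variable counts as an identity gate whose argument is its defining formula.

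\begin{definition}[Interrogation]
An \emph{interrogation} of $\Pi$ above $\Lambda_0$, of cost $T$, specifies when a sequent \emph{answers} a gate with $0$ or with $1$. Answers must persist in larger sequents. Moreover, for every $\Lambda\supseteq\Lambda_0$, at most $T$ inferences must suffice:
\begin{description}
\item[(I1)] for any gate, to reduce $\Lambda$ to two open leaves containing $\Lambda$, which answer that gate with $0$ and $1$ respectively;
\item[(I2)] to close $\Lambda$ if it answers a gate and its arguments against the truth table;
\item[(I3)] to close $\Lambda$ if it answers $p_j$ with $e$ and contains $w\as p_j^{1-e}$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:interrogation}
If $\Pi$ has size $S$ and an interrogation above $\Lambda_0$ of cost $T$, then $\Lambda_0$ is derivable with $O(TS^2)$ inferences. If (I1)--(I3) are given by trees, the derivation is a tree.
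\end{lemma}

\begin{proof}
Along each branch we record the answers obtained by (I1) and never ask a gate twice. Ask the lines of $\Pi$ in order, moving to the next line in the leaf with answer $1$. If the last line $\bot$ is answered $1$, then (I2) applies. For each line $L$ there remains one leaf, in which $L$ is answered $0$ and all earlier lines are answered $1$.

Suppose that $L$ is an extension axiom or the conclusion of a Frege rule. Ask the boundedly many gates that instantiate subformulae of the scheme. By soundness of the scheme, the answers violate some truth table. So (I2) closes every branch.

Suppose that $L$ is a clause of $F$. Split this clause at $w$, and consider the branch that assumes its literal $\ell$. Walk from the gate $L$ down to $\ell$, asking both arguments of each disjunction passed. A branch with an answer $1$ closes by (I2). In the only other branch, $\ell$ is answered $0$. If $\ell$ is a variable, apply (I3). If it is a negated variable, ask that variable and apply (I2) or (I3). \qed
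\end{proof}

\subsection{Trees with Five Choices}

An \emph{instruction} of width $N$ is a triple $(j,f_0,f_1)$, where $f_0,f_1$ map $\{0,\dots,N-1\}$ to itself. It applies $f_e$ to the current state when $p_j$ has value $e$. A \emph{program} is a sequence of instructions. We compose maps from left to right. The point of the next proof is that a whole computation of a program can be written into a sequent \emph{without branching}, and inspected afterwards in any order.

\begin{theorem}\label{thm:tree}
Let $m\geq2$, let $n\geq5$ or $n=0$, and let $\mathbf n=(5,5,1,\dots,1)$. Then $\Tree_n^m[\tau_{\mathbf n}]$ simulates $\Fr$, using only forestlike sequents.
\end{theorem}

\begin{proof}
By (F1), take a Frege refutation $\Pi$ of size $S$ whose lines have depth $O(\log S)$. We construct an interrogation of polynomial cost. All programs have width five.

\medskip\noindent\textit{Runs.}
A \emph{run} of a program $P$ from state $s$ is laid out as follows. Create a label $x_0$ with $1$-value $s$. If the $t$-th instruction is $(j,f_0,f_1)$, use (T4) twice to add
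\[
\R_1x_{t-1}y_t,\quad y_t\as E_\rho(p_j),\qquad \R_2y_tx_t,\quad x_t\as E_{\rho'}(p_j),
\]
with $y_t,x_t$ fresh. Here $\rho$ is the $1$-total relation $s_2=f_e(s_1)$, and $\rho'$ is the $2$-total relation $s_1=s_2$. This takes $O(|P|)$ inferences, each with one premise. By the \emph{state at time $t$} we mean the $1$-value of $x_t$.

Call step $t$ \emph{faulty} if the states at times $t-1$ and $t$ are $s$ and $s'$, the variable $p_j$ has value $e$, and $s'\neq f_e(s)$. A sequent with a faulty step closes in $O(1)$ inferences. Indeed, ask the $2$-value of $y_t$. If it differs from $f_e(s)$, apply Lem.~\ref{lem:local} at $y_t$. Otherwise apply it at $x_t$.

To \emph{evaluate} $P$, lay out a run from each of the five states and ask the five final states. This leaves $5^5$ premises, one for each map from initial to final states. We call this map the \emph{outcome} of $P$.

\medskip\noindent\textit{Composition.}
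Let $P=P_1\cdots P_r$ with $r$ bounded. Suppose that $P,P_1,\dots,P_r$ have outcomes $\gamma,\gamma_1,\dots,\gamma_r$ and that $\gamma\neq\gamma_1\cdots\gamma_r$. We claim that the sequent closes in $O(|P|^5)$ inferences.

Choose $s_0$ on which the two maps differ. In the run of $P$ from $s_0$, ask the states $s_1,\dots,s_{r-1}$ at the boundaries of the factors, and put $s_r=\gamma(s_0)$. In each branch there is an $l$ with $s_l\neq\gamma_l(s_{l-1})$. Compare the $l$-th segment of this run with the run of $P_l$ from $s_{l-1}$. They follow the same instructions, begin in equal states, and end in different states. Ask both states at the midpoint, and continue with a half that again begins in equal states and ends in different states. After at most $\lceil\log_2|P|\rceil$ rounds one instruction is left. Once we ask its variable, one of the two steps is faulty. Each round has $25$ branches and $\log_225<5$, which proves the claim.

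\medskip\noindent\textit{Formulae.}
We recall Barrington's construction~\cite{Bar}. Fix a $5$-cycle $\sigma\in S_5$. For each connective $\circ$ there is a non-empty word $t_\circ(X,Y)$ over $S_5\cup\{X,Y\}$ such that
\[
t_\circ(\sigma^e,\sigma^f)=\sigma^{e\circ f}\qquad(e,f\in\{0,1\}),
\]
where $\neg$ and $\bot$ ignore superfluous arguments. For $\bot$ take the identity. All $5$-cycles are conjugate, so a suitable conjugate of $X\sigma^{-1}$ serves for $\neg$. For $\wedge$, take $5$-cycles $\mu,\nu$ whose commutator is a $5$-cycle. Conjugates of $X$ and $Y$ produce $\mu^e\nu^f\mu^{-e}\nu^{-f}$, which a fixed conjugation turns into $\sigma^{ef}$. Finally, $\vee$ is definable from $\neg$ and $\wedge$.

Identify $\pi\in S_5$ with the instruction $(1,\pi,\pi)$. Define
\[
P_{p_j}=(j,\sigma^0,\sigma^1),\qquad P_{\psi\circ\chi}=t_\circ(P_\psi,P_\chi).
\]
Since gates have logarithmic depth, these programs have length $S^{O(1)}$. A sequent \emph{answers $\psi$ with $e$} if it contains an evaluation of $P_\psi$ with outcome $\sigma^e$. We need two observations.

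(A) \emph{If $\psi,\chi$ are answered $e,f$ and $P_{\psi\circ\chi}$ has an outcome other than $\sigma^{e\circ f}$, then the sequent closes in $S^{O(1)}$ inferences.} Ask $p_1$ and evaluate the constant instructions of $t_\circ$. If one of them has the wrong outcome, there is a faulty step. Otherwise the claim on composition applies.

(B) \emph{If $P_\psi$ has an outcome outside $\{\sigma^0,\sigma^1\}$, then the sequent closes in $S^{O(1)}$ inferences.} If $\psi$ is a variable, asking its value exposes a faulty step. Otherwise evaluate the programs of its arguments, which gives at most $5^{10}$ branches. In each branch either (A) applies, or some argument has an outcome outside $\{\sigma^0,\sigma^1\}$ and we recurse on it. The recursion has bounded branching and depth $O(\log S)$.

For (I1), evaluate $P_\psi$ and close all but two premises by (B). Condition (I2) is a case of (A). For (I3), ask the value of $p_j$. The value $e$ clashes with $w\as p_j^{1-e}$, and the value $1-e$ exposes a faulty step. Lem.~\ref{lem:interrogation} now gives the derivation. Its only relational atoms are those of the runs, which are disjoint directed paths. \qed
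\end{proof}

\subsection{Shared Derivations}

With sharing, different branches can construct the same items and then merge. In this way a new cell can be made to depend on two old ones.

\begin{definition}[Network]
A \emph{network} over $p_j$ consists of labels and constraints. Each label has an agent as its \emph{sort}, and is either a \emph{port} or \emph{new}. A \emph{constraint} is a tuple $(\rho,u_1,\dots,u_m)$, with $\rho$ as in (T5) and $u_i$ of sort $i$. A \emph{solution} gives $p_j$ a truth value and each label of sort $i$ a value in $D_i$, so that the values of $(p_j,u_1,\dots,u_m)$ lie in $\rho$ for every constraint. The network is \emph{total} if all values of $p_j$ and the ports extend to a solution. Its \emph{diagram} contains, for each constraint, the items $\R_1u_1v,\dots,\R_mu_mv$ and $v\as E_\rho(p_j)$, where $v$ is a further new label.
\end{definition}

\begin{lemma}\label{lem:network}
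Let $\Delta$ be the diagram of a network of bounded size.
\begin{enumerate}
\item[(i)] If the network is total and no new label of $\Delta$ occurs in $\Lambda$, then $\Lambda$ follows from $\Lambda\cup\Delta$ by a shared derivation with $O(1)$ inferences.
\item[(ii)] If $\Lambda\supseteq\Delta$ contains values that extend to no solution, then $\Lambda$ closes in $O(1)$ inferences.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Ask the values of $p_j$ and the ports. In each branch, fix a solution extending them, and create the new labels of the network with their values by (T3). Use the same label names in all branches. For each constraint, apply $\ioa$ with eigenvariable $v$ and split (T5) at $v$. The premise assuming $E_{\rho^c}(p_j)$ closes by Lem.~\ref{lem:local}. Every remaining leaf contains $\Lambda\cup\Delta$, and so follows from this one sequent by $\wk$.

(ii) Ask all missing values and apply Lem.~\ref{lem:local} to a violated constraint. \qed
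\end{proof}

From now on $n_1=2$, and a \emph{bit} is a label of sort $1$. We describe a constraint by a condition on some of its coordinates; the other coordinates are filled with additional new labels. The single constraints $z=0$, $z=1$ and $z=p_j$ are total networks with a new bit $z$.

\begin{theorem}\label{thm:ef}
If $m\geq2$, $n\neq1$ and $(m,n)\neq(2,2)$, then some $\Dag_n^m[\tau]$ simulates $\EF$.
\end{theorem}

\begin{proof}
We give a total network with ports $x,y$ and a new bit $z$, all of whose solutions satisfy $z=\neg(x\wedge y)$. If $n\geq3$ or $n=0$, let $\mathbf n=(2,3,1,\dots,1)$. Take a new label $c$ of sort $2$ and the following constraints on $(x,c)$, $(y,c)$ and $(z,c)$:
\[
\begin{array}{c}
(c=0\Rightarrow x=0)\text{ and }(c=2\Rightarrow x=1);\\
(c=1\Rightarrow y=0)\text{ and }(c=2\Rightarrow y=1);\\
z=0\Leftrightarrow c=2.
\end{array}
\]
Otherwise $n=2$ and $m\geq3$, and we let $\mathbf n=(2,2,2,1,\dots,1)$. Take new labels $x',y'$ of sorts $2,3$, with the constraints $x=x'$, $y=y'$ and $z=\neg(x'\wedge y')$.

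By composing copies, we obtain a total network of bounded size for every kind of gate. Given an $\EF$-refutation, use Lem.~\ref{lem:network}(i) to introduce a bit for each gate, arguments first. Call the resulting sequent $\Lambda_0$, and answer a gate by the value of its bit. Then (I1) is asking for a value, and (I2) is Lem.~\ref{lem:network}(ii). For (I3), ask the value of $p_j$: it clashes either with the literal at $w$ or with the constraint $z=p_j$. Now apply Lem.~\ref{lem:interrogation}. \qed
\end{proof}

For $m=n=2$, constraints relate only two Boolean values. They can still define the nodes of decision diagrams, as in the proof systems of~\cite{BDK}.

\begin{theorem}\label{thm:twotwo}
$\Dag_2^2[\tau_{(2,2)}]$ simulates $\Fr$.
\end{theorem}

\begin{proof}
A \emph{decision term} is $0$, $1$, or $(p_j;y_0,y_1)$ for decision terms $y_0,y_1$. The last of these has the value of $y_e$ when $p_j=e$. Given bits for $y_0$ and $y_1$, a bit $z$ for it is defined by a total network with a new label $c$ of sort $2$ and the constraints
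\[
z=c,\qquad p_j=0\Rightarrow y_0=c,\qquad p_j=1\Rightarrow y_1=c.
\]
Write $y[u_0,u_1]$ for the result of replacing $0$ and $1$ in $y$ simultaneously by $u_0$ and $u_1$. For the gates of a Frege refutation of size $S$, put $B_\bot=0$, $B_{p_j}=(p_j;0,1)$ and
\[
B_{\neg\psi}=B_\psi[1,0],\qquad B_{\psi\wedge\chi}=B_\psi[0,B_\chi],\qquad B_{\psi\vee\chi}=B_\psi[B_\chi,1].
\]
By induction, $B_\psi$ has at most $|\psi|$ distinct non-constant subterms. Use Lem.~\ref{lem:network}(i) to introduce a bit for $0$, for $1$, and for every subterm of every $B_\psi$. Call the result $\Lambda_0$, and answer $\psi$ by the value of $B_\psi$. Conditions (I1) and (I3), and (I2) for $\bot$, hold as in Thm.~\ref{thm:ef}.

For the other cases of (I2), first ask the bits of $0$ and $1$, and close the branches with wrong values. A violated truth table then has the following form: terms $u_0,u_1$ have values $f_0,f_1$, the term $B_\psi$ has a value $e$, and $B_\psi[u_0,u_1]$ has value $1-f_e$. For a subterm $y$ of $B_\psi$, let $\Lambda_y$ extend $\Lambda_0$ by the items that give $u_0$, $u_1$, $y$ and $y[u_0,u_1]$ the values $f_0$, $f_1$, $e$ and $1-f_e$. We derive all $\Lambda_y$, smaller terms first, with $O(1)$ inferences each.

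If $y$ is the constant $1-e$, apply Lem.~\ref{lem:network}(ii). If $y$ is the constant $e$, then $u_e$ has two values and Lem.~\ref{lem:local}(i) applies. If $y=(p_j;y_0,y_1)$, ask the value $b$ of $p_j$, and then the values of $y_b$ and $y_b[u_0,u_1]$. Unless these are $e$ and $1-f_e$, Lem.~\ref{lem:network}(ii) applies. Otherwise the sequent contains $\Lambda_{y_b}$, and we use $\wk$.

The sequent to be closed contains $\Lambda_{B_\psi}$. So (I2) has cost $O(S)$, and Lem.~\ref{lem:interrogation} completes the proof. \qed
\end{proof}

\section{Limits of the Calculi}\label{sec:limits}

Fix an arbitrary template $\tau$, with $M$ and $w_0$ as in Def.~\ref{def:template}, and order the worlds of $M$. Consider a derivation of $\Lambda(F,\tau)$ of size $S$ without unused sequents. We will prove its soundness for the models $M_\alpha$ inside a propositional system.

Every assumed formula $\phi$ is a subformula of a clause or of some $\tau(p_j)$. For $s\in W$, let $\|\phi\|_s$ be a propositional formula expressing $M_\alpha,s\Vdash\phi$. In the first case we take $\phi$ itself. In the second we take $p_j$, $\neg p_j$ or a truth constant.

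A \emph{symbolic interpretation} $I$ consists of propositional formulae $I_{x,s}$, read as `$I(x)=s$'. Let $\Real(\Lambda,I)$ be the conjunction of the following: each label of $\Lambda$ has exactly one world; $\bigvee_{(s,t)\in\R_i}(I_{x,s}\wedge I_{y,t})$ for each $\R_ixy\in\Lambda$; and $I_{x,s}\rightarrow\|\phi\|_s$ for each $x\as\phi\in\Lambda$ and $s\in W$.

An inference extends an interpretation $I$ of its conclusion to an interpretation $I^+$ of its premises. New labels other than the eigenvariable go to $w_0$. The eigenvariable goes to the first world that
\begin{itemize}
\item satisfies $\phi$, in the rule $(\Box)$;
\item satisfies $\phi$ and lies in the $i$-cell of $I(x)$, in the rule $([i])$;
\item lies in the $i$-cell of $I^+(u_i)$ for every $i$, in the rule $\ioa$.
\end{itemize}
If there is no such world, it goes to $w_0$. In the first two cases $\phi$ is a subformula of some $\tau(p_j)$. Hence each $I^+_{v,s}$ is a Boolean combination of bounded size of one variable $p_j$ and formulae of $I$.

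\begin{lemma}[Local Soundness]\label{lem:sound}
Treat the $I_{x,s}$ as variables. For each inference with conclusion $\Lambda$ and premises $\Lambda_1,\dots,\Lambda_b$, where $b\geq0$, the formula
\[
\Real(\Lambda,I)\rightarrow\textstyle\bigvee_l\Real(\Lambda_l,I^+)
\]
has a Frege proof of bounded depth and size $S^{O(1)}$. The formula $\Real(\Lambda(F,\tau),w\mapsto w_0)$ has such a proof from $F$.
\end{lemma}

\begin{proof}
Conjuncts for old items carry over, which settles $\wk$. For the other rules, distinguish cases on the worlds of the boundedly many labels named in the inference. If the principal formula comes from $\tau(p_j)$, also distinguish the two values of $p_j$. In each case the claim about the new items reduces to a computation with truth constants, or to the splitting of a subclause of $F$. For $\ioa$ and $\apc$ the computation succeeds because $M$ satisfies (C2) and (C3). For $\propag$, first show along the connecting path, one atom at a time, that $x$ and $u$ are sent to the same $i$-cell. The last assertion holds because $\|\tau(p_j)\|_{w_0}$ is true. \qed
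\end{proof}

Our method is to attach a symbolic interpretation $I^\Lambda$ to each occurrence of a sequent, and to prove
\begin{equation}\label{eq:step}
\Real(\Lambda,I^\Lambda)\rightarrow\textstyle\bigvee_l\Real(\Lambda_l,I^{\Lambda_l})
\end{equation}
for each inference. Starting from $\id$, we then obtain $\neg\Real(\Lambda,I^\Lambda)$ for all sequents. This refutes $F$, provided that $\Real(\Lambda,I^\Lambda)$ for the end-sequent has been derived from $F$. The cost depends on how hard it is to write down $I^\Lambda$. For this we use two lemmas, proved in App.~\ref{app}.

\begin{lemma}[Products]\label{lem:products}
Let $h,\ell\geq2$, and let $A_1,\dots,A_\ell$ be $h\times h$ matrices of variables. There are matrices of formulae $H_0,\dots,H_\ell$, where $H_0$ is the identity and $H_t$ depends only on $A_1,\dots,A_t$, such that the Boolean matrix equations $H_t=H_{t-1}A_t$ have Frege proofs of size $h^{O(\log\ell)}$.
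\end{lemma}

\begin{lemma}[Programs]\label{lem:programs}
Fix $N$. To each program $P$ of width $N$ one can assign formulae $Q_{P,s}$, for $s<N$, so that the following have Frege proofs of size polynomial in the length of $P$:
\begin{itemize}
\item exactly one $Q_{P,s}$ holds, namely $Q_{P,0}$ if $P$ is empty;
\item $Q_{P,s}\wedge p_j^e\rightarrow Q_{P',f_e(s)}$, where $P'$ is $P$ followed by $(j,f_0,f_1)$.
\end{itemize}
If $N\leq4$, the formulae and proofs can be taken in $\Fr_d[2,3]$ for a constant $d$.
\end{lemma}

\subsection{Tree Derivations}

In a tree derivation, start with $w\mapsto w_0$ and apply $I\mapsto I^+$ along each branch. We call the result the \emph{canonical interpretation}; it is a function of $\alpha$. Suppose that each agent has at most $N$ cells in $M$, numbered so that $w_0$ lies in cell $0$. On a given branch, let $c_i(v)$ be the number of the $i$-cell of $I(v)$.

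\begin{lemma}\label{lem:cells}
Each $c_i(v)$ is the final state of a program of width $N$ and length at most $S$, started in state $0$. This program adds at most one instruction to the empty program or to the program of an earlier cell number. The world $I(v)$ is a function of one variable $p_j$ and at most $m$ earlier cell numbers.
\end{lemma}

\begin{proof}
Inspect the definition of $I^+$. A label that is not introduced as an eigenvariable has the empty program. In $(\Box)$, the world $I(v)$ depends only on $p_j$. In $([i])$, it depends only on $p_j$ and $c_i(x)$, and hence so does each cell number of $v$. In $\ioa$, the world depends on $c_1(u_1),\dots,c_m(u_m)$, but $c_i(v)=c_i(u_i)$ for every $i$. \qed
\end{proof}

\begin{theorem}\label{thm:treeupper}
$\Fr$ simulates every $\Tree_n^m[\tau]$. If $1\leq n\leq4$, then so does some $\Fr_d[2,3]$.
\end{theorem}

\begin{proof}
Express each cell number by the formulae of Lem.~\ref{lem:programs} for its program. Express $I(v)$ by the bounded Boolean combination of these formulae and $p_j$ that Lem.~\ref{lem:cells} provides. This defines $I^\Lambda$ by formulae of polynomial size.

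Along each branch, prove for one label after another that it has exactly one world and that the programs give the cells of this world. Each step is a bounded case distinction using Lem.~\ref{lem:programs}. It follows that the interpretation of a premise is provably equivalent to $(I^\Lambda)^+$, where $\Lambda$ is the conclusion. Thus Lem.~\ref{lem:sound} yields~\eqref{eq:step} and the claim for the end-sequent.

This construction adds only bounded depth to the formulae $Q_{P,s}$. If $1\leq n\leq4$, then (C3) lets us take $N=4$. \qed
\end{proof}

For two choices we can prove an unconditional lower bound. Let $G_h^\oplus$ arise from the CNF $G_h$ of (F3) by replacing each variable with the exclusive disjunction of two new variables, and expanding each clause into CNF. Clause width remains bounded. By substitution, $G_h^\oplus$ has polynomial-size Frege refutations. The proof below uses a standard random restriction for such formulae~\cite{Ben} and the size--width argument of~\cite{BW} (cf.~\cite{GK}).

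\begin{theorem}\label{thm:lower}
Every refutation of $G_h^\oplus$ in $\Tree_2^m[\tau]$ has size $2^{\Omega(\sqrt h)}$.
\end{theorem}

\begin{proof}
Take a refutation of size $S$ and apply Lem.~\ref{lem:cells} with $N=2$. Over $\mathbb F_2$, an instruction has the form $s\mapsto as+b$ with $a,b\in\{0,1,p_j,1+p_j\}$. A cell number therefore equals $\sum_ub_u\prod_{v>u}a_v$. Altogether, $S^{O(1)}$ products of literals occur in these expressions.

From each pair of variables, independently choose one at random and give it a random value. A product that involves $r$ pairs stays non-zero with probability at most $(3/4)^r$. So there is a restriction after which all cell numbers have degree $O(\log S)$; fix one. It turns $G_h^\oplus$ into $G_h$, up to negating variables.

For each item, consider the polynomial that is $1$ exactly when the item fails under the canonical interpretation. It is a function of boundedly many cell numbers and variables. Its degree is thus at most some $t=O(\log S)$. The same bound holds for the polynomials $c_i(x)+c_i(y)$. Let $Z(\Lambda)$ be the set of polynomials of the items of $\Lambda$.

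Suppose that $g,f_1,\dots,f_b$ have degree at most $t$, and that $g$ vanishes wherever all $f_l$ vanish. Then
\begin{equation}\label{eq:pc}
g=\sum_lg\,f_l\prod_{l'<l}(1+f_{l'}),
\end{equation}
so $g$ is derivable from the $f_l$ in degree $(b+1)t$. We claim that, for a suitable constant $\kappa$, the set $Z(\Lambda)$ is refutable in degree $(r+\kappa)t$ whenever the subderivation of $\Lambda$ has at most $2^r$ leaves. The proof is by induction on the derivation.

For $\id$, apply~\eqref{eq:pc} with $g=1$. For a rule with one premise, \eqref{eq:pc} derives the new polynomials from that of the principal item, if there is one. In the case of $\propag$ we also use $c_i(x)+c_i(u)$, which is the sum of the polynomials along the connecting path.

For $(\wedge)$ and $(\mathsf{APC}^i_2)$, the premises add polynomials $g_1,\dots,g_b$ with $b\leq3$. Order them so that the last subderivation has the most leaves. Each of the others has at most $2^{r-1}$ leaves. For $l<b$, multiply the refutation of $Z(\Lambda)\cup\{g_l\}$ by $1+g_l$. Since $g_l(1+g_l)=0$, this derives $1+g_l$ from $Z(\Lambda)$ in degree $(r+\kappa)t$. By soundness of the rule and~\eqref{eq:pc}, we can now derive $g_b$. The refutation for the last premise finishes the induction.

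For the end-sequent, the non-zero members of $Z(\Lambda)$ are clause polynomials of $G_h$. Hence $G_h$ is refutable in degree $O(\log^2S)$, and (F3) gives $\log S=\Omega(\sqrt h)$. \qed
\end{proof}

\subsection{Shared Derivations}

\begin{theorem}\label{thm:dagupper}
Let $F$ have a refutation of size $S$ in $\Dag_n^m[\tau]$. Then $F$ has
\begin{enumerate}
\item[(i)] an $\EF$-refutation of size $S^{O(1)}$;
\item[(ii)] a bounded-depth Frege refutation of size $S^{O(1)}$, if $m=1$ or $n=1$;
\item[(iii)] a Frege refutation of size $S^{O(\log S)}$, if $m=n=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define the interpretations by extension variables, going backwards from the end-sequent, which receives $w\mapsto w_0$. For any other sequent $\Lambda'$, consider the inferences that use it as a premise. Each has a conclusion $\Lambda$ already treated, and offers the candidate $(I^\Lambda)^+$. Let $I^{\Lambda'}$ copy the first candidate $J$ satisfying $\Real(\Lambda',J)$, or the first candidate if there is no such $J$. A case distinction on the first successful candidate proves $\Real(\Lambda',J)\rightarrow\Real(\Lambda',I^{\Lambda'})$ for every candidate $J$. Together with Lem.~\ref{lem:sound}, this gives~\eqref{eq:step}.

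For (ii) and (iii), we define $I^\Lambda$ from $\Lambda$ alone and prove
\begin{equation}\label{eq:solver}
\Real(\Lambda,J)\rightarrow\Real(\Lambda,I^\Lambda),
\end{equation}
where $J$ consists of fresh variables. Substituting for $J$ the interpretations in Lem.~\ref{lem:sound} then gives~\eqref{eq:step} and the claim for the end-sequent. These substitutions are not iterated, so the bounds on size and depth are preserved. Let $\good(x,s)$ be the conjunction of all $\|\phi\|_s$ with $x\as\phi\in\Lambda$.

(ii) If $n=1$, every relational atom holds under every interpretation. So in both cases only $\R_1$-atoms need attention. A $1$-cell $c$ \emph{suits} a $\sim_1$-class $K$ if $\bigwedge_{x\in K}\bigvee_{s\in c}\good(x,s)$. Let $I^\Lambda$ choose the first suitable cell for each class, and for each label the first good world in that cell. These formulae have bounded depth. Assume $\Real(\Lambda,J)$. Following paths shows that $J$ sends each class into one cell, and this cell suits the class. Therefore all the first choices exist, and $\Real(\Lambda,I^\Lambda)$ follows conjunct by conjunct.

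(iii) Number the cells of each agent by $0$ and $1$, adding an empty cell if necessary. Introduce a Boolean unknown for each $\sim_1$-class and each $\sim_2$-class. For every label $x$, $1$-cell $c$ and $2$-cell $c'$, consider the two-literal clause that forbids the values $(c,c')$ for the two classes of $x$. This clause is \emph{present} if $\neg\bigvee_{s\in c\cap c'}\good(x,s)$. As in (ii), a realizing interpretation provably gives a solution of the present clauses. Conversely, a solution gives a realizing interpretation by choosing first good worlds. It remains to express a solution, when one exists, by small formulae. We use reachability, as in parallel algorithms for 2-SAT~\cite{CL}.

Form the implication graph on the $h\leq4S$ literals. It has all loops, and the edges $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for each present clause $\ell\vee\ell'$. The entries of its matrix are formulae of polynomial size. Substitute this matrix for $A_1,\dots,A_{h+1}$ in Lem.~\ref{lem:products}. Let $X_t(\ell)$ be the set described by row $\ell$ of $H_t$, and put $X(\ell)=X_h(\ell)$. Two facts have Frege proofs of size $S^{O(\log S)}$.

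First, $X(\ell)$ contains $\ell$ and is closed under edges. Indeed, the recurrence shows that the sets $X_t(\ell)$ increase, and that they stay constant once two consecutive ones agree. If they grew in all $h+1$ steps, then each step would add a literal that no other step adds. This contradicts the pigeonhole principle, which is available by (F2).

Second, a set that contains $\ell$ and is closed under edges includes $X(\ell)$. For a set given by fresh variables, this follows from the recurrence by proving the inclusion for $X_0(\ell),X_1(\ell),\dots$ in turn.

Together, these facts show that an edge $\ell\to\ell'$ implies $X(\ell')\subseteq X(\ell)$. Assume that the present clauses have a solution. Its true literals form a closed set containing exactly one of $\ell$ and $\neg\ell$, so $X(\ell)\neq X(\neg\ell)$. Order sets lexicographically by their characteristic vectors, and declare $\ell$ true iff $X(\ell)<X(\neg\ell)$. That this order is linear and extends inclusion has polynomial-size proofs, by cases on the first differing positions. So exactly one of $\ell,\neg\ell$ is declared true. If $\ell$ is declared true and $\ell\to\ell'$ is an edge, then $\neg\ell'\to\neg\ell$ is an edge too, and
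\[
X(\ell')\leq X(\ell)<X(\neg\ell)\leq X(\neg\ell').
\]
Thus $\ell'$ is declared true, and we have a solution. Let $I^\Lambda$ be the corresponding interpretation. The argument just given proves~\eqref{eq:solver} in size $S^{O(\log S)}$. \qed
\end{proof}

This completes the proof of Thm.~\ref{thm:main}.

\section{Consequences for Proof-Search}\label{sec:search}

By (F2) and Thm.~\ref{thm:main}, the step from one agent to two has an unconditional effect on derivation size.

\begin{corollary}[One Agent versus Two]
Let $n\geq5$ or $n=0$. Under one fixed template, the pigeonhole CNFs have polynomial-size, cut-free, forestlike tree refutations in $\mathsf{Ldm}_n^2\mathsf L$. In $\mathsf{Ldm}_n^1\mathsf L$ they require size $2^{h^{\Omega(1)}}$ under every template, even with sharing.
\end{corollary}

A natural standard of optimality is that a procedure be fast whenever a short derivation exists. The next result applies to all decision procedures, whether or not they search for derivations.

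\begin{corollary}[Hardness of Automation]
Assume that Blum integers cannot be factored by polynomial-size circuits. Let $m\geq2$, and $n\geq5$ or $n=0$. Then no decision procedure for $\ldm$ accepts every valid $\phi$ in time polynomial in the size of the smallest tree derivation of $w:\phi$ in $\calc$. For shared derivations, the same holds whenever $m\geq2$ and $n\neq1$.
\end{corollary}

\begin{proof}
Bonet, Pitassi and Raz~\cite{BPR} construct polynomial-size formulae $F_0(\mathbf x,\mathbf z)$ and $F_1(\mathbf y,\mathbf z)$, which we may take to be CNFs, whose conjunctions have polynomial-size Frege refutations. Under our assumption, no polynomial-size circuits can, given values for $\mathbf z$, name an unsatisfiable one of the two.

Suppose that a procedure as in the statement exists, and fix values for $\mathbf z$. If $F_1$ is satisfiable, substituting a satisfying assignment gives a short Frege refutation of $F_0$. By Sec.~\ref{sec:sim}, the formula $F_0^\tau$ then has a short derivation, for a fixed template $\tau$. Run the procedure on $F_0^\tau$ for the resulting polynomial time. If it accepts, then $F_0$ is unsatisfiable. Otherwise $F_1$ is unsatisfiable. This gives the excluded circuits. \qed
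\end{proof}

\subsubsection{A Note on Arbitrary $\stit$ Formulae.}
For limited choice, validity reduces to a propositional problem (cf.~\cite{GLS}). So Thm.~\ref{thm:ef} also applies to the Hilbert calculus of $\ldm$~\cite{Xu}, as given in~\cite[Fig.~1]{LB19}. The translation below changes the formula, but it does not depend on the proof or on its length. The argument is in App.~\ref{app}.

\begin{corollary}\label{cor:hilbert}
Fix $m,n\geq2$ with $(m,n)\neq(2,2)$. There is a polynomial-time translation $\phi\mapsto\phi^\circ$ that preserves and reflects $\ldm$-validity, such that a Hilbert proof of $\phi$ of size $S$ yields a cut-free shared derivation of $w:\phi^\circ$ of size $S^{O(1)}$.
\end{corollary}

\section{Conclusion}

We have measured the calculi $\calc$ against the standard propositional proof systems, allowing one fixed side assumption per variable. The subformula property restricts the formulae in a derivation, but its labels can still carry computations. In a tree they carry programs whose width is the number of choices. With sharing they carry constraint networks whose arity is the number of agents. In particular, for two agents and five choices, a superpolynomial lower bound for the cut-free system $\Tree_5^2[\tau_{(5,5)}]$ is equivalent to one for Frege systems.

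The exact strength of trees with two, three or four choices remains open, as does an unconditional lower bound for three or four. We also do not know whether the quasi-polynomial in Thm.~\ref{thm:main}(e) can be replaced by a polynomial.

\appendix

\section{Proofs}\label{app}

\subsubsection*{Proof of Lem.~\ref{lem:products}.}
For a dyadic interval $(a2^r,(a+1)2^r]$, define the product of its matrices recursively as the Boolean product of the products of its two halves. For $t>0$, let $2^r$ be the largest power of two dividing $t$. Put $H_t=H_{t-2^r}B$, where $B$ is the product for $(t-2^r,t]$. Matrix products are nested to depth $O(\log\ell)$, and each level multiplies formula size by $O(h)$. So all entries have size $h^{O(\log\ell)}$.

Let $B_{r-1},\dots,B_0$ be the products for the consecutive dyadic intervals of lengths $2^{r-1},\dots,1$ that partition $(t-2^r,t-1]$. By definition,
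\[
\begin{aligned}
H_{t-1}A_t&=((\cdots(H_{t-2^r}B_{r-1})\cdots)B_0)A_t,\\
H_t&=H_{t-2^r}(B_{r-1}(\cdots(B_0A_t)\cdots)).
\end{aligned}
\]
These expressions differ by $r$ applications of associativity. For matrices of variables, associativity has Frege proofs of size $h^{O(1)}$, by distributivity. Substitution into these proofs gives the bound. \qed

\subsubsection*{Proof of Lem.~\ref{lem:programs}.}
Represent each instruction by its transition matrix, whose entries are literals or truth constants. If $P$ has length $t$, let $Q_{P,s}$ be the entry $(0,s)$ of $H_t$ from Lem.~\ref{lem:products}. Since $N$ is fixed, the recurrence has polynomial-size proofs. Uniqueness of the state follows from it, one prefix at a time.

For $N\leq4$ we formalize the argument of Barrington and Th\'erien~\cite{BT}. Consider the automaton on $N$ states whose input letters are all maps on these states. By the Krohn--Rhodes theorem~\cite{KR}, it is a homomorphic image of a subautomaton of a cascade. The components of the cascade are two-state reset automata and automata of simple groups that divide the transition monoid. Every subgroup of this monoid embeds in the solvable group $S_4$. So the group components are counters modulo $2$ or $3$. In a cascade, the action on a component is determined by the input letter and the current states of the earlier components.

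Fix a state of the subautomaton that maps to $0$. We define formulae for the states at all times, one component after another. The action on a component at step $u$ is a bounded Boolean combination of one variable and formulae already defined. A reset component is in state $s$ at time $t$ iff some step $u\leq t$ resets it to $s$ and no step in $(u,t]$ resets it, or it started in $s$ and was never reset. The state of a counter is given by a counting connective applied to the formulae `step $u$ adds at least $1$' and `step $u$ adds at least $2$', for $u\leq t$. Each component adds bounded depth, and the number of components is fixed.

For a reset component, the one-step recurrence and uniqueness of the state follow by cases on the last action. For a counter they follow from the axioms of the counting connectives. Step by step, these recurrences prove that the cascade stays in the subautomaton. Let $Q_{P,s}$ say that its final state maps to $s$. The required statements now follow from the homomorphism property by a bounded case distinction. \qed

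\subsubsection*{Proof of Cor.~\ref{cor:hilbert}.}
Let $r$ be twice the number of subformulae of $\phi$. Consider the frame on $\{1,\dots,n\}^m\times\{1,\dots,r\}$ in which $\R_i$ is agreement in coordinate $i$. It satisfies (C1)--(C3).

If $\phi$ fails in some $\ldm$-model, then it fails on this frame. To see this, enumerate the cells of each agent by $1,\dots,n$, allowing repetitions. For each $m$-tuple of indices, choose $r$ worlds from the corresponding intersection, again allowing repetitions. Choose them so that every truth value a subformula takes in the intersection is taken at a chosen world. Copy the valuation from the chosen worlds. By induction, the truth values of all subformulae are preserved.

Let $F_\phi$ be the CNF with a variable for each pair of a subformula of $\phi$ and a world of the frame. Its clauses express the truth conditions and say that $\phi$ fails somewhere. Then $\phi$ is valid iff $F_\phi$ is unsatisfiable. Put $\phi^\circ=(F_\phi)^\tau$, with $\tau$ from Thm.~\ref{thm:ef}.

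Given a Hilbert proof of $\phi$, introduce extension variables for its remaining subformulae, and for the negations of all its subformulae, at all worlds. Prove by induction on $\psi$ that the variables for $\psi$ and $\overline\psi$ have opposite values. Then derive each line at each world. Modus ponens and necessitation are immediate. There are finitely many axiom schemes, and each is verified by a case distinction over boundedly many worlds. In particular, the independence axiom needs $m$ witnesses and a world in the intersection of their cells. The limited choice axiom needs $n$ witnesses and the current world, two of which share a cell. Since the frame has $O(|\phi|)$ worlds, we obtain an $\EF$-refutation of $F_\phi$ of size $S^{O(1)}$. Thm.~\ref{thm:ef} turns it into the required derivation. \qed

\end{document}
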